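# Jump Distance Determines the Mixing Time of High-Acceptance Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic tuning methods for Hamiltonian Monte Carlo often maximize a one-step jumping distance as a substitute for the speed of mixing. We prove that a directional form of this criterion is correct, up to logarithmic factors, for every log-concave target with a continuously differentiable potential. The sampler uses the leapfrog integrator, a uniformly random number of steps and a Metropolis test. If its step size is stable and its energy errors are small, then its warm-start mixing time is $1/J$ up to logarithms, where $1-J$ is the largest lag-one autocorrelation of a linear function. This gives an oracle inequality for tuning. The upper bound comes from a conductance inequality that is linear in the trajectory length. It requires no strong convexity, no regularity of the Hessian and no closeness to the exact Hamiltonian flow. We also show that the usual criterion, which sums over directions, can lose a factor of about $d^{2/3}$ in dimension $d$.

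## 1. Introduction

The efficiency of Hamiltonian Monte Carlo (HMC) (Duane et al., 1987; Neal, 2011) depends strongly on the step size $\epsilon$ and the number of leapfrog steps $L$. Wang, Mohamed and de Freitas (2013) observed that settings with the same acceptance rate can mix very differently. They proposed to choose $(\epsilon,L)$ by maximizing the expected squared jumping distance (ESJD) of Pasarica and Gelman (2010), divided by $\sqrt L$. As they noted, this relies on the lag-one autocorrelation being a guide to all the later ones. Whether it is such a guide is the question of this paper.

The classical justification of ESJD comes from diffusion limits for product targets (Roberts and Rosenthal, 2001), which do not describe long trajectories. Non-asymptotic analyses of Metropolized HMC were for some time confined to trajectories shorter than the fastest period of the target (Chen et al., 2020; Chen, Gatmiry and Jiang, 2023) or to Gaussians (Apers et al., 2022). Long random trajectories are known to accelerate the exact flow (Lu and Wang, 2022; Mitra et al., 2026).

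The closest work is that of Bou-Rabee (2026a). He proves square-root dependence on the condition number for Metropolized randomized HMC under Hessian regularity, and shows that without such regularity low acceptance can destroy the acceleration. Related accelerated bounds are given by Bou-Rabee (2026b) and Oberdörster (2026). These results concern the worst case over a class of targets, at step sizes prescribed by the constants of the class. To justify a tuning rule, we need matching bounds for the target at hand and at the step sizes that the tuner tries. For random walk Metropolis, acceptance, step size and isoperimetry are known to give a conductance bound of this kind (Andrieu et al., 2024). To our knowledge, none was known for long leapfrog trajectories.

We never compare leapfrog with the exact flow. Instead, we show that a random walk along leapfrog trajectories is an unadjusted Langevin chain with slightly non-Gaussian noise, and that the energy error controls the discrepancy. After describing the sampler (Section 2) and the objective (Section 3), we obtain the following results.

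- The conductance of HMC is at least of order $\min\{1,h\epsilon L\}$, where $h$ is the Cheeger constant of the target. This holds up to logarithms and the mass of the region where the integrator is unstable or inaccurate in energy (Theorem 5).
- For a log-concave target, every setting that passes a stability and energy test satisfies
$$\frac{1}{400\,J}\ \le\ t_{\rm mix}\ \le\ \frac{\mathrm{polylog}}{J},$$
where $J$ is the normalized jumping distance in the slowest direction (Theorem 8).
- Maximizing $J/L$ over those settings minimizes the gradient cost up to logarithms (Corollary 9).
- Maximizing $\mathrm{ESJD}/\sqrt L$ can be worse by a factor $d^{2/3}$, up to logarithms (Proposition 11).

## 2. Hamiltonian Monte Carlo with a Random Number of Steps

Let $\pi(dx)\propto e^{-U(x)}dx$ be a probability measure, with $U\in C^1(\mathbb R^d)$. Let $\mathcal N$ be the standard Gaussian measure, $\mu=\pi\otimes\mathcal N$ and $H(x,p)=U(x)+|p|^2/2$. A *setting* is a pair $\gamma=(\epsilon,L)$ with $\epsilon>0$ and $L\ge2$. Its trajectory length is $T=\epsilon L$. The letters $c,C$ denote positive universal constants.

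The leapfrog map $\Phi(x,p)=(x',p')$ is given by
$$m(x)=x-\tfrac{\epsilon^2}{2}\nabla U(x),\qquad x'=m(x)+\epsilon p,\qquad p'=p-\tfrac\epsilon2\big(\nabla U(x)+\nabla U(x')\big).$$
It is a bijection that preserves Lebesgue measure. For $z=(x,p)$ and $l\in\mathbb Z$, write $z_l=(x_l,p_l)=\Phi^l(z)$ and $\Delta_l=H(z_l)-H(z)$. Reversing the momentum reverses time, so $x_{-l}(x,p)=x_l(x,-p)$ and $\Delta_{-l}(x,p)=\Delta_l(x,-p)$. In particular,
$$x_{l\pm1}=m(x_l)\pm\epsilon p_l. \tag{1}$$

We study the sampler used by Wang et al. (2013).

> **Algorithm 1 (one transition from $x$).**
> 1. Draw $p\sim\mathcal N$, and draw $l$ uniformly from $\{1,\dots,L\}$.
> 2. Compute $z_l=\Phi^l(x,p)$.
> 3. Move to $x_l$ with probability $\min\{1,e^{-\Delta_l}\}$. Otherwise stay at $x$.

Its kernel is $P=L^{-1}\sum_{l=1}^LP_l$, where the kernel $P_l$ uses exactly $l$ steps and is $\pi$-reversible. Let $(X^n)$ be the stationary chain. Its Dirichlet form and its flow out of a set are
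$$\mathcal E(f)=\tfrac12\mathbb E\big(f(X^1)-f(X^0)\big)^2,\qquad F(S)=\int_SP(x,S^c)\,\pi(dx)=F(S^c).$$

Fix a warmness $W\ge2$ and an accuracy $\zeta\in(0,1/16]$. Let $t_{\rm mix}$ be the least $n$ such that $\|\rho P^n-\pi\|_{TV}\le\zeta$ for every probability measure $\rho\le W\pi$. The expected number of gradient evaluations is of the order of $\mathrm{cost}(\gamma)=L\,t_{\rm mix}$.

## 3. An Objective for Adaptation

The quantity $\mathrm{ESJD}=\mathbb E|X^1-X^0|^2$ is a sum over directions, so many fast coordinates can hide a slow one. Suppose that $\pi$ has covariance $\Sigma$, with largest eigenvalue $\sigma^2$. We use the objective $J/L$, where
$$J=\min_{v\ne0}\frac{\mathbb E\big(v\cdot(X^1-X^0)\big)^2}{2\,v^\top\Sigma v}\in(0,2].$$
Thus $1-J$ is the largest lag-one autocorrelation of a linear function. Concentrating on a difficult direction is an existing heuristic; see Sountsov and Hoffman (2021).

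The objective is paired with a check on the integrator.

**Definition 1 (Stable set).** A Borel set $K$ is *stable* for $(\epsilon,L)$ if $m$ is $(1+L^{-2})$-Lipschitz on $\{x:\operatorname{dist}(x,K)\le\epsilon\}$.

For $U\in C^2$, it suffices that $-2T^{-2}I\preceq\nabla^2U\preceq4\epsilon^{-2}I$ on a convex set containing this neighbourhood. For convex $U$, this is the usual linear stability limit of leapfrog, and it places no restriction on $L$. Our results hold for any choice of stable set $K$.

**Definition 2 (Energy statistics).** Put $\theta=1/(40000\log(2L))$ and
$$a(z)=\mathbf 1\{x_0,\dots,x_L\in K\}\min_{0\le l\le L}e^{-\Delta_l},\qquad r(x)=1-\int a(x,p)\,\mathcal N(dp).$$
Let $G$ be the set of $z$ such that $x_l\in K$ and $\Delta_l\le\theta$ for all $0\le l\le L$. Define
$$\delta=\int(r-\theta)_+\,d\pi,\qquad q=\mu(G^c).$$

The function $r$ is the rejection probability at the worst point of the trajectory, with an exit from $K$ counted as a rejection. Since $a\ge1-\theta$ on $G$, we have $\delta\le q$.

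**Definition 3 (Admissible setting).** Put $\Lambda=\log\big(WdL/(\zeta J)\big)$. A setting is *admissible* if, for some stable set,
$$q\le q_*:=c_0\Big(\frac{\zeta J}{W\Lambda}\Big)^2.$$
Here $c_0\in(0,1)$ is a universal constant, fixed in the proof of Theorem 8.

Like ESJD, both $J$ and $q$ are determined by stationary averages of quantities computed along simulated trajectories.

## 4. Analysis of Convergence

The Cheeger constant of $\pi$ is the largest $h$ such that
$$h\min_{t\in\mathbb R}\int|g-t|\,d\pi\le\int|\nabla g|\,d\pi$$
for all bounded Lipschitz $g$. We use Kirszbraun's extension theorem, Pinsker's inequality $\|\cdot\|_{TV}^2\le\mathrm{KL}/2$, and the following published results.

- **(F1)** For every probability measure $\mathcal V$ on $\mathbb R^d$, the squared 2-Wasserstein distance from $\mathcal V$ to $\mathcal N$ is at most $2\,\mathrm{KL}(\mathcal V\|\mathcal N)$ (Talagrand, 1996). In particular, the squared norm of the mean of $\mathcal V$ obeys the same bound.
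- **(F2)** If $\pi$ is log-concave, then $h\ge c/(\sigma\sqrt{\log(2d)})$ (Klartag, 2023).
- **(F3)** A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb EY^4\le C$. Each of the events $Y\ge0$ and $Y\le0$ has probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).

### 4.1. Langevin chains with perturbed noise

The first lemma is a version of the local error bound of Altschuler and Chewi (2024, Theorem 1.2), and its proof uses their auxiliary process. We include the proof because we need the error at each time to appear separately.

**Lemma 4.** Let $\hat m:\mathbb R^d\to\mathbb R^d$ be $(1+1/N)$-Lipschitz. Let $Q(x,\cdot)$ and $R(x,\cdot)$ be the laws of $\hat m(x)+\epsilon V$ when $V\sim\mathcal N$ and $V\sim\mathcal V_x$, respectively. Here $\mathcal V_x$ is a Markov kernel with $\kappa(x)=\mathrm{KL}(\mathcal V_x\|\mathcal N)<\infty$ and mean $b(x)$. Then
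$$\mathrm{KL}\big(R^N(x,\cdot)\,\|\,Q^N(y,\cdot)\big)\le\frac{8|x-y|^2}{\epsilon^2N}+\sum_{k=0}^{N-1}\Big(\frac{30\,(R^k\kappa)(x)}{N-k}+(R^k|b|^2)(x)\Big).$$

*Proof.* Assume that the right side is finite, and write $\kappa_k=(R^k\kappa)(x)$. Set $X_0=x$ and $X_{k+1}=\hat m(X_k)+\epsilon V_k$. Given the past, the pair $(V_k,\xi_k)$ is drawn from an optimal quadratic coupling of $\mathcal V_{X_k}$ and $\mathcal N$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Set $Y_0=y$ and
$$A_k=\frac{\hat m(X_k)-\hat m(Y_k)}{\epsilon(N-k)},\qquad 
Y_{k+1}=\hat m(Y_k)+\epsilon\begin{cases}\xi_k+A_k+b(X_k),&k\le N-2,\\ V_k+A_k,&k=N-1.\end{cases}$$
Then $Y_N=X_N$. For $k\le N-2$,
$$X_{k+1}-Y_{k+1}=\epsilon(N-k-1)A_k+\epsilon\big(V_k-\xi_k-b(X_k)\big).$$
The last bracket is conditionally centered. By (F1), its second moment is at most $2\kappa_k$. Hence
$$\mathbb E|A_{k+1}|^2\le(1+1/N)^2\Big(\mathbb E|A_k|^2+\frac{2\kappa_k}{(N-k-1)^2}\Big).$$
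Iterating, and using $(1+1/N)^{2N}\le e^2$, gives
$$\sum_{k=0}^{N-1}\mathbb E|A_k|^2\le\frac{e^2|x-y|^2}{\epsilon^2N}+\sum_{k=0}^{N-2}\frac{2e^2\kappa_k}{N-k-1}\le\frac{8|x-y|^2}{\epsilon^2N}+\sum_{k=0}^{N-2}\frac{30\,\kappa_k}{N-k}.$$

Given the whole past, the divergence of the law of $Y_{k+1}$ from $Q(Y_k,\cdot)$ is $\frac12|A_k+b(X_k)|^2$ for $k\le N-2$. For $k=N-1$, it is $\kappa(X_k)+A_k\cdot b(X_k)+\frac12|A_k|^2$. By convexity, conditioning only on $Y_0,\dots,Y_k$ cannot increase the expected divergence. The chain rule and data processing therefore bound the divergence of the law of $Y_N$ from $Q^N(y,\cdot)$ by
$$\kappa_{N-1}+\sum_{k=0}^{N-1}\mathbb E\big(|A_k|^2+|b(X_k)|^2\big).$$
Together with the previous display, this proves the lemma. ∎

### 4.2. Conductance

The next theorem does not assume convexity, and its constant does not depend on the dimension.

**Theorem 5.** For every setting, every stable set and every Borel set $S$,
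$$\min\{1,hT\}\,\min\{\pi(S),\pi(S^c)\}\le C\log(2L)\Big(F(S)\log\frac e{F(S)}+\delta\Big).$$

*Proof.* Write $F=F(S)$, $\bar F=F\log(e/F)\ge F$ and $N=L^2$. Extend $m|_K$ to a $(1+1/N)$-Lipschitz map $\hat m$ on $\mathbb R^d$, and let $Q$ be as in Lemma 4. The kernel $Q$ does not depend on $S$. We construct a kernel $R$ that rarely leaves $S$, and deduce that $Q^N(x,S)\ge2/3$ for most $x\in S$.

**Step 1: trajectories started in $S$.** Let $\nu(dz)=\mathbf 1_S(x)a(z)\mu(dz)$. Since $\Phi$ preserves volume, the image of $\nu$ under $\Phi^l$, for $0\le l\le L$, has $\mu$-density
$$f_l(z)=\mathbf 1_S(x_{-l})\,a_l(z),\qquad a_l(z)=\mathbf 1\{x_{-l},\dots,x_{L-l}\in K\}\min_{-l\le j\le L-l}e^{-\Delta_j}.$$
Time reversal gives
$$\min\{a(x,p),a(x,-p)\}\le a_l(x,p)\le\min\{1,e^{-\Delta_l(x,-p)}\}.$$
Put $u_l(x)=\int f_l(x,p)\,\mathcal N(dp)\in[0,1]$, and let $P_0$ be the identity kernel. We have $1-f_l=(1-a_l)+\mathbf 1_{S^c}(x_{-l})a_l$. Integrating in $p$ yields
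$$1-u_l(x)\le2r(x)+P_l(x,S^c)\quad(x\in S),\qquad u_l(x)\le P_l(x,S)\quad(x\notin S). \tag{2}$$

When $u_l(x)>0$, the momentum law $f_l(x,\cdot)\,\mathcal N/u_l(x)$ has density at most $1/u_l(x)$ with respect to $\mathcal N$. Its divergence from $\mathcal N$ is therefore at most $\log(1/u_l(x))$. By (F1), its mean $b_l(x)$ satisfies $|b_l|^2\le2\log(1/u_l)$. Terms with $u_l(x)=0$ are omitted from all sums below. Define
$$D(x)=\frac1L\sum_{l=0}^Lu_l(x)\log\frac1{u_l(x)}.$$

**Step 2: a random walk along these trajectories.** For $-1\le l\le L$, put
$$t_l=\min\{l+1,L-l\},\qquad Z=2\sum_lt_l^2,\qquad \alpha_l=t_l^2/Z,$$
so that $\alpha_{-1}=\alpha_L=0$. For $0\le l\le L$, put $w_l=\alpha_{l-1}+\alpha_l$. Summing the squares gives $Z\ge L(L+1)^2/6$. Since $t_l\le(L+1)/2$ and $|t_l-t_{l-1}|\le1$,
$$\sum_{l=0}^Lw_l=1,\qquad 0<w_l\le\frac3L,\qquad\frac{(\alpha_l-\alpha_{l-1})^2}{w_l}\le\frac2Z\le\frac{12}{L^3}. \tag{3}$$
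Let $u=\sum_lw_lu_l$, and define
$$\mathcal V_x(dv)=\frac1{u(x)}\sum_{l=0}^L\big(\alpha_lf_l(x,v)+\alpha_{l-1}f_l(x,-v)\big)\,\mathcal N(dv).$$
If $u(x)=0$, set $\mathcal V_x=\mathcal N$. Let $R,\kappa,b$ be as in Lemma 4.

Each $f_l$ vanishes for $x\notin K$, and $\hat m=m$ on $K$. By (1), the measure $u(x)\pi(dx)R(x,dy)$ therefore equals
$$\sum_{l=0}^{L-1}\alpha_l\big[(x_l,x_{l+1})_\#\nu+(x_{l+1},x_l)_\#\nu\big],$$
where $\#$ denotes the image measure. This measure is symmetric, so $u\pi$ is exactly invariant for $R$.

Convexity of the divergence and (3) give $u\kappa\le\sum_lw_lu_l\log(1/u_l)\le3D$. Moreover, $ub=\sum_l(\alpha_l-\alpha_{l-1})u_lb_l$. By Cauchy–Schwarz and (3),
$$u|b|^2\le\sum_l\frac{(\alpha_l-\alpha_{l-1})^2}{w_l}\,u_l|b_l|^2\le\frac{24D}{N}.$$
The factor $1/N$ comes from cancellation between forward and backward steps. It allows us to run $R$ for $L^2$ steps.

**Step 3: comparison with the Langevin chain.** Let $\psi=D/u$, with $\psi=0$ where $u=0$. Let $I(x)=\mathrm{KL}(R^N(x,\cdot)\|Q^N(x,\cdot))$. Lemma 4 gives
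$$I\le\sum_{k=0}^{N-1}\omega_kR^k\psi,\qquad\omega_k=\frac{90}{N-k}+\frac{24}N,\qquad\sum_k\omega_k\le\Omega:=180\log(2L).$$
Now $\psi\le6\theta+(\psi-6\theta)_+$ and $6\theta\Omega\le1/36$. By invariance of $u\pi$,
$$\int\big(I-\tfrac1{36}\big)_+u\,d\pi\le\Omega\int(D-6\theta u)_+\,d\pi. \tag{4}$$

On $S$, put $v=L^{-1}\sum_{l=0}^L(1-u_l)$ and $y(x)=3(r(x)-\theta)_++P(x,S^c)$. By (2) and $L\ge2$,
$$v\le3\theta+y,\qquad\int_Sy\,d\pi\le3\delta+F.$$
Also $D\le v$, because $t\log(1/t)\le1-t$, and $1-u\le3v$ by (3). Thus, on $S$,
$$D-6\theta u\le(1+18\theta)v-6\theta\le2v-6\theta\le2y.$$

On $S^c$, we have $u_0=0$, and (2) gives $F':=L^{-1}\sum_{l=1}^L\int_{S^c}u_l\,d\pi\le F$. Hence $\int_{S^c}u\,d\pi\le3F$. Jensen's inequality, applied to $u_l\mathbf 1_{S^c}$ with $l$ uniform on $\{1,\dots,L\}$, gives $\int_{S^c}D\,d\pi\le F'\log(1/F')\le\bar F$. Using (4) and invariance, we conclude that
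$$\int\big(I-\tfrac1{36}\big)_+u\,d\pi\le\Omega(6\delta+3\bar F),\qquad\int R^N(x,S^c)\,u(x)\,\pi(dx)\le3F. \tag{5}$$

Call $x\in S$ *regular* if $u(x)\ge1/2$, $R^N(x,S^c)\le1/6$ and $I(x)\le1/18$. Pinsker's inequality gives $Q^N(x,S)\ge2/3$ at every regular point.

If $x\in S$ and $u(x)<1/2$, then $v(x)>1/6$, so $y(x)>1/7$. Such points have $\pi$-mass at most $7(3\delta+F)$. On the rest of $S$ we have $\pi\le2u\pi$, and we apply Markov's inequality to (5). The irregular points of $S$ thus have mass at most
$$7(3\delta+F)+36F+72\,\Omega(6\delta+3\bar F)\le C\log(2L)(\bar F+\delta).$$

**Step 4: isoperimetry.** Apply Steps 1–3 to $S^c$ as well. This set has the same flow, and the kernel $Q$ is unchanged. It follows that
$$g(x)=\min\big\{1,\,(3Q^N(x,S)-1)_+\big\}$$
equals $\mathbf 1_S$ outside a set of mass $\beta\le C\log(2L)(\bar F+\delta)$.

Lemma 4 with $R=Q$, together with Pinsker's inequality, shows that $Q^N(\cdot,S)$ is $(2/T)$-Lipschitz. So $g$ is $(6/T)$-Lipschitz. Its gradient vanishes almost everywhere on $\{g\in\{0,1\}\}$. The definition of $h$ now gives
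$$h\big(\min\{\pi(S),\pi(S^c)\}-\beta\big)\le6\beta/T.$$
The left side of the claimed inequality is therefore at most $7\beta$. ∎

### 4.3. Mixing time

We need two more lemmas. The first shows that the sampler does not have to be made lazy.

**Lemma 6.** For every setting, $\langle f,f+Pf\rangle\ge\frac16\|f\|^2$ for all $f\in L^2(\pi)$.

*Proof.* Let $\mu_l$ be the Lebesgue density of $\mu$ evaluated at $z_l$, and write $f_l=f(x_l)$ in this proof. Then
$$I_l:=2\langle f,f+P_lf\rangle=\int\Big[\min\{\mu_0,\mu_l\}(f_0+f_l)^2+4(\mu_0-\mu_l)_+f_0^2\Big]dz.$$
Take distinct $j,k\in\{1,\dots,L\}$, and let $\mu_*=\min\{\mu_0,\mu_j,\mu_k\}$. Since $2f_0=(f_0+f_j)+(f_0+f_k)-(f_j+f_k)$,
$$4\mu_0f_0^2\le3\mu_*\big[(f_0+f_j)^2+(f_0+f_k)^2+(f_j+f_k)^2\big]+4\big[(\mu_0-\mu_j)_++(\mu_0-\mu_k)_+\big]f_0^2.$$
Integrating and using volume preservation gives $4\|f\|^2\le3(I_j+I_k+I_{|j-k|})$. Average over the pairs $j\ne k$. Each value of $|j-k|$ has probability at most $2/L$, so $4\|f\|^2\le12L^{-1}\sum_lI_l=24\langle f,f+Pf\rangle$. ∎

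The second shows that large jumps require long trajectories.

**Lemma 7.** If $\pi$ is log-concave, then $J\le13\,T^2/\sigma^2+C\sqrt q$.

*Proof.* Let $v$ be a unit vector with $v^\top\Sigma v=\sigma^2$. By stability, $\nabla U$ is $\frac9{2\epsilon^2}$-Lipschitz within distance $\epsilon$ of $K$. So for $x\in K$,
$$U(x\mp\epsilon v)\le U(x)\mp\epsilon v\cdot\nabla U(x)+9/4.$$
Exponentiating and integrating gives $\int_K\cosh(\epsilon v\cdot\nabla U)\,d\pi\le e^{9/4}$. Hence $\int_K(\epsilon v\cdot\nabla U)^2d\pi\le20$.

For $0\le j\le L$, the image of $\mathbf 1_G\mu$ under $\Phi^j$ is at most $e^\theta\mu\le2\mu$ and is carried by $K\times\mathbb R^d$. Since $x_{j+1}-x_j=\epsilon p_j-\frac{\epsilon^2}2\nabla U(x_j)$,
$$\|v\cdot(x_{j+1}-x_j)\|_{L^2(\mathbf 1_G\mu)}\le\sqrt2\,(1+\sqrt5)\,\epsilon\le5\epsilon.$$
Transitions with $z\in G$ therefore contribute at most $25T^2$ to $\mathbb E(v\cdot(X^1-X^0))^2$. By Cauchy–Schwarz, stationarity and (F3), the others contribute at most $C\sigma^2\sqrt q$. Divide by $2\sigma^2$. ∎

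We can now state the main result. We write $\operatorname{osc}f=\sup f-\inf f$.

**Theorem 8.** Let $\pi$ be log-concave.

(a) Every setting satisfies $t_{\rm mix}\ge1/(400J)$.

(b) Every admissible setting satisfies
$$c\Big(1+\frac{\sigma^2}{T^2}\Big)\le\frac1{400J}\le t_{\rm mix}\le C\Lambda^6\Big(1+\frac{\sigma^2}{T^2}\Big).$$
In particular, $t_{\rm mix}\le C\Lambda^6/J$.

(c) For every admissible setting, every bounded $f$ and every lag $n$,
$$\big|\operatorname{Cov}(f(X^0),f(X^n))\big|\le e^{-cJ\lfloor n/2\rfloor/\Lambda^5}\operatorname{Var}_\pi f+2(\zeta/W)^2(\operatorname{osc}f)^2.$$

*Proof.* (a) Let $Y$ be a linear function attaining $J$, standardized to have mean 0 and variance 1. Then $\mathcal E(Y)=J$. Let $f$ be $5Y$ truncated to $[-\frac12,\frac12]$, so that $\mathcal E(f)\le25J$. By (F3), $f$ takes each of the values $\pm\frac12$ with probability at least $1/e-1/10\ge1/4$. Hence $\operatorname{Var}_\pi f\ge1/8$.

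Put $\bar f=f-\pi(f)$ and $\rho=(1+\bar f)\pi\le2\pi$. Since $\lambda^n\ge1-n(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
$$\|\rho P^n-\pi\|_{TV}\ge\langle\bar f,P^n\bar f\rangle\ge\tfrac18-25nJ.$$
As $\zeta\le1/16$, this proves (a).

(b) and (c). Put $B=1+\sigma^2/T^2$. If $c_0$ is small enough, Lemma 7 gives $J\le26T^2/\sigma^2$. Since $J\le2$, we get $B\le28/J$. This is the first inequality of (b).

Note that $\Lambda$ is at least each of $\log(2L)$, $\log(2d)$ and $\log(W/\zeta)$. By (F2), $1/\min\{1,hT\}\le C\sqrt{\Lambda B}$. By concavity, $F\log(e/F)\le F\log(1/q_*)+q_*$. Theorem 5 and $\delta\le q_*$ now show that, whenever $\pi(S)\le1/2$,
$$\pi(S)\le A\big(F(S)\log(1/q_*)+2q_*\big),\qquad A=C_1\Lambda^{3/2}\sqrt B,$$
where $C_1\ge1$ does not depend on $c_0$. Because $B\le28/J$, we can fix $c_0$ so small that $2Aq_*\le s:=(\zeta/W)^2$. Then
$$F(S)\ge\phi\,(\pi(S)-s),\qquad1\le\phi^{-1}:=A\log(1/q_*)\le C\Lambda^{5/2}\sqrt B. \tag{6}$$

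The rest is the standard Cheeger argument with an exceptional mass; compare Lovász and Simonovits (1993). Let $g\ge0$ be bounded, with $\pi(g>0)\le1/2$. Integrating (6) over the level sets of $g^2$ gives
$$\phi\big(\|g\|^2-s\sup g^2\big)\le\tfrac12\mathbb E\big|g^2(X^1)-g^2(X^0)\big|\le\sqrt{2\mathcal E(g)}\,\|g\|\le\frac\phi2\|g\|^2+\frac{\mathcal E(g)}\phi.$$
Apply this to the positive and negative parts of $f$ minus a median, and add. We obtain
$$\operatorname{Var}_\pi f\le2\phi^{-2}\mathcal E(f)+2s(\operatorname{osc}f)^2.$$
Lemma 6 and the spectral theorem give $\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf\ge\mathcal E(f)/6$. Since $P$ does not increase oscillation, iteration yields
$$\operatorname{Var}_\pi P^nf\le e^{-n\phi^2/12}\operatorname{Var}_\pi f+2s(\operatorname{osc}f)^2. \tag{7}$$

By reversibility, the lag-$n$ covariance is at most $\operatorname{Var}_\pi P^{\lfloor n/2\rfloor}f$ in absolute value. This proves (c). Finally, let $f=d\rho/d\pi\in[0,W]$. Then $\rho P^n$ has density $P^nf$, and (7) gives
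$$4\|\rho P^n-\pi\|_{TV}^2\le We^{-n\phi^2/12}+2\zeta^2.$$
Hence $t_{\rm mix}\le\lceil12\phi^{-2}\log(W/\zeta^2)\rceil\le C\Lambda^6B$. ∎

**Corollary 9 (Oracle inequality).** Let $\pi$ be log-concave and let $\gamma$ be admissible. For every setting $\gamma'$, admissible or not,
$$\frac{\mathrm{cost}(\gamma)}{\mathrm{cost}(\gamma')}\le C\Lambda(\gamma)^6\,\frac{J(\gamma')/L'}{J(\gamma)/L}.$$
In particular, a maximizer of $J/L$ over any set of admissible settings has cost within a factor $C\Lambda^6$ of the best in that set.

*Proof.* Apply Theorem 8(b) to $\gamma$ and Theorem 8(a) to $\gamma'$. ∎

A constant mass matrix amounts to a linear change of variables. This preserves log-concavity, $J$ and $t_{\rm mix}$. Corollary 9 therefore also covers the choice of mass matrix, with stability checked in the new variables.

## 5. Results for Particular Models

### 5.1. Logistic regression and the log-Gaussian Cox process

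Admissible settings exist at every trajectory length under a mild growth condition.

**Proposition 10.** Let $U$ be convex and $C^2$, with $\min U=0$ and $\|\nabla^2U\|$ bounded by a polynomial in $U$. Fix $T_0,W,\zeta$. For all small enough $\epsilon$, every setting with $\epsilon L\le T_0$ is admissible.

*Proof.* Here $\tilde O$ hides powers of $\log(1/\epsilon)$ and constants depending on $U$ and $T_0$. Put $E=\log^2(1/\epsilon)$, $K=\{U\le E+1\}$ and $K'=\{U\le E+2\}$.

Since $U$ is convex and $e^{-U}$ is integrable, $U$ grows at least linearly. So the convex set $K'$ has diameter $\tilde O(1)$, and $\nabla^2U$ and $\nabla U$ are $\tilde O(1)$ on it. For small $\epsilon$, it follows that $K'$ contains the $\sqrt\epsilon$-neighbourhood of $K$, and that $K$ is stable.

If $H(z)\le E+1$, then $x_1\in K'$ and $\Phi(z)-z=\epsilon(p,-\nabla U(x))+\tilde O(\epsilon^2)$. The leading term is orthogonal to $\nabla H(z)$, so $\Delta_1=\tilde O(\epsilon^2)$. By induction, $H(z)\le E$ implies $\Delta_l\le\tilde O(l\epsilon^2)\le\theta$ for all $l\le L$, and hence $z\in G$. Thus
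$$q\le\mu(H>E)\le e^{-E/2}\int e^{H/2}d\mu,$$
which decays faster than every power of $\epsilon$. The moves with $l=1$ alone show that $J$ is at least a constant multiple of $\epsilon^2/L$. So $q_*$ is bounded below by a power of $\epsilon$. ∎

This covers two models from the experiments of Wang et al. (2013). For logistic regression with design matrix $\mathbf X$ and prior $N(0,\tau^2I)$, the whole space is stable when $\epsilon^2(\|\mathbf X\|^2/4+\tau^{-2})\le4$. For the latent field of a log-Gaussian Cox process with fixed hyperparameters, $U$ is a positive definite quadratic plus a positive multiple of $\sum_ie^{x_i}$. Its Hessian is unbounded, so it has no finite condition number, but the norm of the Hessian is bounded by an affine function of $U$.

Proposition 10 only establishes existence. Theorem 8 applies at every admissible step size, however large.

### 5.2. A Gaussian target with one slow direction

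The minimum over directions in $J$ matters even for Gaussian targets.

**Proposition 11.** Let $\pi=N(0,\operatorname{diag}(1,\dots,1,\sigma^2))$ on $\mathbb R^{d+1}$, with $\sigma=d^{2/3}$. Let $\Gamma$ consist of the settings with $\epsilon=1/d$ and $2\le L\le d^{5/3}$. For fixed $W,\zeta$ and large $d$, all these settings are admissible. If $\gamma_1$ maximizes $\mathrm{ESJD}/\sqrt L$ on $\Gamma$ and $\gamma_2$ maximizes $J/L$, then
$$\mathrm{cost}(\gamma_1)\ge\frac{c\,d^{2/3}}{\log^6d}\,\mathrm{cost}(\gamma_2).$$

*Proof.* Take $K=\mathbb R^{d+1}$ and $\min U=0$. In a coordinate with variance $\tau^2$,
$$x_l=x\cos l\vartheta+\epsilon p\,\frac{\sin l\vartheta}{\sin\vartheta},\qquad\cos\vartheta=1-\frac{\epsilon^2}{2\tau^2},$$
so $\vartheta=(1+o(1))\epsilon/\tau$. Leapfrog conserves $p^2+(1-\epsilon^2/(4\tau^2))x^2/\tau^2$. Summing over coordinates gives $\Delta_l\le\epsilon^2H(z)/3$ for all $l$. Under $\mu$, $H$ has the Gamma distribution with shape $d+1$. Hence $q\le e^{-d}$ for large $d$, and the rejection probability is $O(1/d)$ in $L^2(\mu)$.

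In each coordinate, $x_l-x$ is a centered Gaussian with variance $2\tau^2(1-\cos l\vartheta)(1+O(\epsilon^2))$. By Cauchy–Schwarz, rejections change its second moment by a factor $1+O(1/d)$. The expected squared jump of the coordinate is therefore $2\tau^2j_\tau(1+O(1/d))$, where
$$j_\tau=\frac1L\sum_{l=1}^L(1-\cos l\vartheta)=1-\frac{\sin L\vartheta}{L\vartheta}+O(\vartheta).$$
Using the first expression when $L\vartheta\le3$ and the second otherwise, we get $j_\tau\asymp\min\{1,T^2/\tau^2\}$. Jumps in different coordinates are uncorrelated by symmetry, so $J\asymp T^2/\sigma^2$ on $\Gamma$.

It follows that $\Lambda=O(\log d)$ and that all the settings are admissible. Theorem 8 gives
$$\frac{c\,\sigma^2}{\epsilon T}\le\mathrm{cost}(\gamma)\le\frac{C\sigma^2\log^6d}{\epsilon T}. \tag{8}$$
Since $J/L\asymp\epsilon T/\sigma^2$, the setting $\gamma_2$ has $T\ge c\sigma$.

The setting $\gamma_1$ maximizes $\mathrm{ESJD}/\sqrt T$. At $T=3$, this ratio is at least
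$$(1+o(1))\frac{2d}{\sqrt3}\Big(1-\frac{\sin3}3\Big)>d.$$
For $20\le T\le\sigma$, the inequality $1-\cos t\le t^2/2$ gives $j_\sigma\le(1+o(1))T^2/(6\sigma^2)$. The ratio is then at most
$$(1+o(1))\Big(\frac{2.1\,d}{\sqrt{20}}+\frac{\sigma^{3/2}}3\Big)<0.9\,d.$$
So $\gamma_1$ has $T<20$, and (8) completes the proof. ∎

## 6. Discussion and Conclusion

Wang et al. (2013) found that the acceptance rate alone cannot rank HMC samplers, and turned to the jumping distance. Theorem 8 shows that, for log-concave targets and stable step sizes, the energy error and the directional jumping distance together are enough. Once the energy test is passed, the cost is $L+\sigma^2/(\epsilon^2L)$ up to logarithms. Resonances and nonlinear slow modes cannot change this order. At $T\asymp\sigma$ the cost is $\sigma/\epsilon$ up to logarithms, so proving accelerated warm-start mixing for a class of such targets reduces to checking stability and bounding the energy error.

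The results have three limitations.

- The energy threshold is of order $1/\log L$, with a small constant that we have not optimized. The upper bounds do not reach the customary acceptance rate of 0.65 (Beskos et al., 2013), although such settings are allowed as competitors in Corollary 9.
- We assume a warm start and a constant mass matrix.
- The quantities $J$ and $q$ are defined at stationarity. We have justified the objective, but have not analyzed its estimation from a chain that has yet to converge, or the Bayesian optimization used to maximize it.

The main question left open is whether Theorem 5 remains true when the threshold $\theta$ is replaced by an arbitrary constant below one.
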